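# Near-Minimax Randomized Linear Filtering Under White Noise and State-Correlated Biases: The Optimal Order Is Nearly Logarithmic in Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how large a recursive filter must be to approach the smallest mean square error that can be guaranteed for a linear time-varying system. The system is affected by white noise, and also by uncertain dynamics and observation biases that are arbitrarily correlated and have known second-moment bounds at each time. The model is revealed online. Assuming that the combined bounds are positive definite, we construct a randomized linear filter whose order at time $k$ is at most $\log k\,(\varepsilon^{-1}\log\log k)^C$, where $C$ depends only on the state dimension. Its error bounds are always valid. In expectation over its random bits, they are within a factor $1+\varepsilon$ of the minimax risk over all estimators, in all directions at once. Conversely, every randomized linear filter of order $o(\log k)$ has unbounded mean square error on some two-dimensional system whose minimax risk is bounded. The order counts the data-dependent state only. The gains are computed from the past model, and no efficiency is claimed for that computation.

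## 1 Introduction

Filters for sensor networks are often required to be consistent, that is, to report a valid bound on their own mean square error [2, 3]. He, Xue, Zhang and Fang [1] obtained consistent distributed filters for systems with white noise, uncertain dynamics and state-correlated observation biases. They tuned two inflation parameters step by step, and showed that discarding some observations tightens the bound. Their work leads to two questions. How small can the bound be made, and what must a filter remember to attain it?

Without biases and uncertain dynamics, and with uncorrelated noises, the Kalman filter answers both questions with a state of fixed dimension. Fixed-size recursions are also known for bounded disturbances [4, 5] and for mixtures of bounded and random ones [6], but they are not minimax in general. For one linear functional at one terminal time, minimax linear estimation is a convex problem over the whole data record [7, 8], and [7] gives computable, system-dependent bounds on the loss of simpler filters. Distributionally robust filters [9, 10] use other uncertainty sets, imposed either step by step or on the whole disturbance sequence.

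The obstacle to a recursive solution is that compression errors accumulate. In set-valued estimation this is called the wrapping effect [11, 12]. Streaming algorithms control such accumulation for static convex hulls [13–16]. A filter must also handle dynamics, and its best trade-off between bias and variance depends on observations that have not yet been scheduled.

The contributions are the following.

1. For every model with positive definite combined bounds, we construct a consistent randomized linear filter of order $\log k\,(\varepsilon^{-1}\log\log k)^C$. The expected ratio of its bound to the minimax risk is at most $1+\varepsilon$ at every time (Theorem 5.1). A deterministic filter achieves the same ratio with order $(\varepsilon^{-1}\log k)^C$.
2. We prove that linear filters of order $o(\log k)$, randomized or not, cannot even guarantee mean square boundedness whenever it is achievable (Theorem 6.1). The optimal order of near-minimax randomized linear filters is therefore $(\log k)^{1+o(1)}$.
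3. On jointly strongly connected switching networks with sufficiently fine quantization, each sensor can approach the minimax risk of all distributed algorithms, provided that recent observations and their model matrices are forwarded (Corollary 5.2).

The upper bounds require no observability, invertibility or boundedness of the system matrices. To our knowledge, neither the necessity of a growing order nor a system-independent near-minimax guarantee was known for this uncertainty model.

Three ingredients are borrowed: binary merging of summaries [13, 14], epochs defined by the doubling of a convex body [15], and shifted cuts [17]. The main new step is a dichotomy. A time interval is either so rigid that its stages nearly commute, or it contains places where one state dimension can be disconnected at little expected cost.

Section 2 describes the model. Section 3 reformulates filtering as the storage of subspaces. Sections 4 and 5 construct the filter, Section 6 proves the lower bound, and Section 7 concludes. The proofs of the lemmas are in the Appendix.

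**Notations.** Logarithms are to base two, and $\|q\|_Q=(q^TQq)^{1/2}$. The letter $C$ denotes constants that depend only on the state dimension and may change from line to line. Accuracy parameters lie in $(0,1/2]$ and may be assumed smaller than any such constant. The interval $(s,t]$ consists of $s+1,\dots,t$. A *body* is the unit ball of a norm. A body in $\mathbb R^d$ has a $\delta$-net of at most $(3/\delta)^d$ points in its own norm. It also has an *Auerbach basis*, which consists of unit vectors and gives every point of the body coordinates in $[-1,1]$.

## 2 Model Description and Preliminaries

### 2.1 Model description and assumptions

For $k\ge1$, consider

$$
X_k=A_kX_{k-1}+u_k+\omega_k,\qquad
y_{k,i}=H_{k,i}X_k+b_{k,i}+v_{k,i},\quad i=1,\dots,N, \tag{1}
$$

where $X_k\in\mathbb R^n$ and $y_{k,i}\in\mathbb R^{m_i}$. Here $u_k$ represents uncertain dynamics and $b_{k,i}$ is the bias of sensor $i$.

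**Assumption 2.1.** The following conditions hold.

1. $E\{X_0X_0^T\}\le P_0$, $E\{u_ku_k^T\}\le\hat Q_k$ and $E\{b_{k,i}b_{k,i}^T\}\le B_{k,i}$.
2. The noises $\omega_k$ and $v_{k,i}$ have zero mean and covariances at most $Q_k$ and $R_{k,i}$. Noises with different time indices are uncorrelated.

**Assumption 2.2.** The matrices $P_0$, $Q_k+\hat Q_k$ and $R_{k,i}+B_{k,i}$ are positive definite.

The *model* is the sequence of all these matrices, including $A_k$ and $H_{k,i}$. A joint law satisfying Assumption 2.1 is *admissible*. Assumption 2.2 is in force throughout.

**Remark 2.1.** After centering at the initial estimate, the extended state system of [1] has the form (1), and the laws considered there are admissible. The present class is larger, since the biases may be correlated with anything. Minimax optimality below refers to this class.

### 2.2 Definitions

**Definition 2.1.** The *minimax risk* in direction $c\in\mathbb R^n$ is

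$$
r_k^*(c)^2=\inf_{\psi}\ \sup\ E\{(c^TX_k-\psi)^2\}.
$$

The infimum is over all measurable functions of the observations up to time $k$, and the supremum is over admissible laws.

**Definition 2.2.** A *randomized linear filter of order* $m(k)$ is a recursion

$$
\zeta_k=F_k\zeta_{k-1}+L_ky_k,\qquad \zeta_0=0,\qquad \dim\zeta_k\le m(k),
$$

where $y_k$ stacks the observations. The gains depend only on the model up to time $k$ and on random bits. The model is fixed independently of the bits. Estimates depend on the observations only through $\zeta_k$.

The filter is *consistent* if it reports, for each $c$, an estimate of $c^TX_k$ and a number $r_k(c)$ that bounds its root mean square error for every admissible law and every value of the bits. Its *ratio* is

$$
\rho_k=\sup_{c\ne0}\ r_k(c)^2/r_k^*(c)^2\ \ge1 .
$$

## 3 System Reconstruction and Filtering Structure

### 3.1 System reconstruction

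**Definition 3.1.** A *stage of width* $n$ consists of a finite-dimensional space $W$, a linear *boundary map* $\partial=(\partial^-,\partial^+):W\to\mathbb R^n\times\mathbb R^n$, and a *cost* $G:W\to[0,\infty)$. The cost is convex and even, vanishes only at $0$, and satisfies $G(\lambda w)\le\lambda^2G(w)$ for $\lambda\ge1$.

A *chain* is a sequence of stages. A *flow* on $(s,t]$ is a vector $z=(w_{s+1},\dots,w_t)$ with $\partial^+w_r=\partial^-w_{r+1}$ for $s<r<t$. Its cost is $G(z)=\sum_rG_r(w_r)$. Its boundary is $\partial z=(\partial^-w_{s+1},\partial^+w_t)$, whose components are its *left* and *right values*.

System (1) defines a chain. For $t\ge1$, let $W_t$ consist of the vectors $w=(q,g_1,\dots,g_N)$, and put

$$
\partial^-w=A_t^Tq,\qquad \partial^+w=q+\sum_iH_{t,i}^Tg_i,\qquad G_t=V_t+\beta_t,
$$

$$
V_t(w)=\Big(\|q\|_{Q_t}+\sum_i\|g_i\|_{R_{t,i}}\Big)^2,\qquad
\beta_t(w)=\|q\|_{\hat Q_t}+\sum_i\|g_i\|_{B_{t,i}} .
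$$

Stage $0$ has $W_0=\mathbb R^n$, $\partial w=(0,w)$, $V_0=0$ and $\beta_0(w)=\|w\|_{P_0}$.

Every $z\in W_0\oplus\dots\oplus W_k$ defines a statistic $\sum_{t,i}g_{t,i}^Ty_{t,i}$. Write $V=\sum_tV_t$ and $\beta=\sum_t\beta_t$. The function

$$
r(z)=\sqrt{V(z)}+\beta(z)
$$

is a norm, and $r\le G+1/4$. The next lemma, proved in Appendix A, is a standard minimax argument (compare [7, 9]).

**Lemma 3.1.** *Let $z$ be a flow on stages $0,\dots,k$ with right value $c$. Its statistic estimates $c^TX_k$ with worst-case root mean square error $r(z)$. Moreover, $r_k^*(c)$ is the minimum of $r(z)$ over these flows.*

For a *level* $\eta>0$, let $\|\cdot\|_\eta$ be the norm with unit ball $\{G\le\eta\}$. Convexity and the growth condition give

$$
\min\{\|z\|_\eta,\|z\|_\eta^2\}\le G(z)/\eta\le\max\{\|z\|_\eta,\|z\|_\eta^2\}, \tag{2}
$$

$$
G(z+z')\le(1+\delta)G(z)+(1+1/\delta)G(z'), \tag{3}
$$

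$$
G(z+z')\le(1+2\delta)G(z)+\delta\eta\quad\text{if }\|z'\|_\eta\le\delta\le1/2 . \tag{4}
$$

The norms at levels $\eta'\le\eta$ differ by a factor of at most $\eta/\eta'$.

For a subspace $U$, put $G_U(p)=\min\{G(z):z\in U,\ \partial z=p\}$. This is again a cost on $\partial U$, so (2)–(4) apply to it. We write $G_I$ when $U$ is the space of all flows on an interval $I$.

### 3.2 Filtering structure

**Definition 3.2.** A *scheme with memory* $M$ chooses subspaces

$$
\mathcal M_t\subset\mathcal M_{t-1}\oplus W_t,\qquad \dim\mathcal M_t\le M,
$$

starting from the zero space and using only the stages up to $t$ and random bits. The vectors in $\mathcal M_t$ are *offered* at time $t$. Let $\tilde G(p)$ be the least cost of an offered flow on $I$ with boundary $p$. The scheme is *$(\varepsilon,\eta)$-accurate* on $I$ if $\tilde G(p)\le G_I(p)+\varepsilon\eta$ whenever $G_I(p)\le\eta$.

For the chain of system (1), the statistics of a basis of $\mathcal M_k$ form a linear filter of order $\dim\mathcal M_k$. By Lemma 3.1, this filter is consistent if it reports the least $r(z)$ over offered flows with right value $c$.

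Schemes may be run in parallel and on subintervals. They may also be run on a derived chain whose stage spaces, when created, are mapped linearly into the space currently available. One then stores the image of the derived memory. In all these cases the memories add.

Accuracy at the levels $\eta,\eta/2,\dots,2^{-\Lambda}\eta$ implies

$$
\tilde G(p)\le(1+2\varepsilon)G_I(p)+\varepsilon2^{-\Lambda}\eta\qquad\text{if }G_I(p)\le\eta. \tag{5}
$$

The following tools are proved in Appendix B.

**Lemma 3.2.** *Let $\eta>0$ and $0<\tau\le1/2$.*

1. *(Repair.) Let $U'\subset U$ and $\delta\le1/8$. Suppose that for each $p$ with $G_U(p)\le\eta$ there is $z\in U'$ with $G(z)\le G_U(p)+\delta\eta$ and $\|\partial z-p\|_\eta\le\delta$, in the norm defined by $G_U$. Then $G_{U'}(p)\le G_U(p)+C\delta\eta$ for these $p$.*
2. *(Thinning.) Every $U$ has a subspace $U'$ of dimension at most $(C/\varepsilon)^{2n}\log(1/\tau)$ such that $G_{U'}\le(1+\varepsilon)G_U+\tau\eta$ wherever $G_U\le\eta$.*
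3. *(Merging.) On at most $b$ stages, a deterministic scheme with memory $(\varepsilon^{-1}\log(b/\tau))^C$ achieves $\tilde G\le(1+\varepsilon)G_I+\tau\eta$ wherever $G_I\le\eta$.*
4. *(Least squares.) A deterministic scheme with memory $2n$ achieves, after $b$ stages, $\tilde G\le C\sqrt b\,\eta$ wherever $G_I\le\eta$. Its offered flow is linear in the boundary.*

Merging alone gives a polylogarithmic order, with an exponent that grows with $n$. The next two sections reduce the exponent to $1+o(1)$.

## 4 Near-Minimax Filter: Rigid Intervals

### 4.1 Commuting stages

Suppose that each boundary map is onto, and write $c(w)=\partial^-w$ and $d(w)=\partial^+w-\partial^-w$. A *bundle* is a vector $(w_1,\dots,w_t)$ in which all $c(w_r)$ equal one value $c$. Its boundary is $(c,\sum_rd(w_r))$.

Accuracy for bundles is defined as for flows. Parts 1)–3) of Lemma 3.2 hold for bundles with the same proofs. Define the bodies

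$$
\mathcal C_t=\{c:\ \text{some bundle on }(0,t]\text{ of cost}\le1\text{ has value }c\},
$$

$$
\mathcal D_t=\{d:\ \text{some bundle on }(0,t]\text{ of cost}\le1\text{ has boundary }(0,d)\}.
$$

The first decreases with $t$ and the second increases. The sequence is *$\kappa$-conditioned* if $\mathcal C_1\subset\kappa\mathcal C_t$ and $\mathcal D_t\subset\kappa\mathcal D_1$ for all $t$. The next lemma is proved in Appendix C.

**Lemma 4.1.** *For $\kappa$-conditioned sequences of any length, with $\kappa\ge16$, a deterministic scheme with memory $(\varepsilon^{-1}\log\log\kappa)^C$ is $(\varepsilon,1)$-accurate for bundles.*

### 4.2 Rigid and loose intervals

**Definition 4.1.** A stage is *$K$-regular at level* $\eta$ if $\partial$ is onto and, for each $w$, there is $w'$ with $\partial w'=(0,\partial^+w)$ and $\|w'\|_\eta\le K\|w\|_\eta$. If no level is named, it is $1$.

**Definition 4.2.** Fix $\Gamma\ge1$. An interval $I$ is *loose at level* $\eta$ if there are a linear functional $f$ and a flow $h$ on $I$ such that

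$$
\partial^-h=0,\quad f(\partial^+h)=1,\quad \|h\|_\eta\le\Gamma,\quad
|f(\partial^+z)|\le\|z\|_\eta\ \text{ for all flows }z\text{ on }I. \tag{6}
$$

The interval $(s,t]$ is *rigid at level* $\eta$ if no $(s,t']$ with $t'\le t$ is loose at that level.

On a loose interval, $h$ can cancel one component of the right value of any flow at a comparable cost. A loose interval stays loose when it is extended to the left. On a rigid interval, flows are nearly bundles in suitable coordinates. This gives the next lemma, proved in Appendix D.

**Lemma 4.2.** *Let the stages be $K$-regular at level $\eta$, with $K\ge16$, and let $\Gamma\ge C(\log K)^2/\varepsilon$. A deterministic scheme with memory $(\varepsilon^{-1}\log\log K)^C$, started at $s$, is $(\varepsilon,\eta)$-accurate on $(s,t]$ as long as $(s,t]$ is rigid at level $\eta$.*

## 5 Near-Minimax Filter: General Systems

### 5.1 Filter design

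**Proposition 5.1.** *Let $\Lambda\ge1$ and $K\ge\max\{16,2^\Lambda\}$. For chains of at most $2^\Lambda$ $K$-regular stages of width $n$, there is a randomized scheme with memory $\Lambda(\varepsilon^{-1}\log\log K)^C$ such that, at every time $t$,*

$$
E\{\tilde G(p)\}\le(1+\varepsilon)G_{(0,t]}(p)+2^{-\Lambda}\qquad\text{if }G_{(0,t]}(p)\le1 .
$$

**Proof.** We use induction on $n$. For $n=0$ the zero flow suffices. Enlarging $K$, we may assume $K\ge1/\varepsilon$. Write $\Xi$ for any quantity of the form $(\varepsilon^{-1}\log\log K)^C$.

*1) Parameters.* Put

$$
\delta=\frac{\varepsilon}{C_0\log\log K},\qquad \Gamma=\frac{C_1(\log K)^3}{\varepsilon},
$$

with $C_0$ and then $C_1$ sufficiently large. Let $x_0$ be the least multiple of $5$ above $1000\log\Gamma$. For $j\ge1$, let $\nu_j$ be the largest power of two not exceeding $x_{j-1}/100$, and set

$$
x_j=x_{j-1}+10\nu_j,\qquad \nu_0=\nu_1 .
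$$

Then $2^{\nu_j}\ge\Gamma^5$ and $\Gamma\ge1/\delta$. Let $J$ be the least index with $x_J\ge\Lambda$, so that $J\le C\log\log K$.

All levels used below lie between $2^{-Cx_J}$ and $2^{Cx_J}$. At these levels the stages are $K^{C\log C_1}$-regular. For large $C_1$, Lemma 4.2 therefore applies with accuracy $\delta$.

*2) Pieces, cuts and tasks.* For a scale $j\le J$ and a multiple $\ell\ge0$ of $\nu_j$, the *band* of $(j,\ell)$ consists of the dyadic levels from $2^{-\ell}$ down to $2^{-\ell-1.2x_j}$.

Divide time greedily into *pieces*, ending each piece as soon as it is loose at some level of the band. Any interval that is loose at a level of the band contains the end of a piece. Call an interval *short* for $(j,\ell)$ if it contains at most $2^{x_j}$ disjoint subintervals that are loose at levels of the band.

For $j\ge1$, choose a uniform random residue modulo $2^{x_{j-1}}$, independently for each $(j,\ell)$. The *cuts* of $(j,\ell)$ are the ends of the pieces whose indices have this residue.

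We construct a scheme, called *task* $(j,\ell,s)$, that starts at $s$. With $\eta=2^{-\ell}$, it satisfies

$$
E\{\tilde G(p)\}\le(1+C_2\delta)^{j+1}\max\{G_{(s,t]}(p),\,2^{-\nu_j}\eta\}, \tag{7}
$$

$$
\tilde G(p)\le2^{2x_j}\eta\quad\text{for all values of the bits}, \tag{8}
$$

whenever $(s,t]$ is short for $(j,\ell)$ and $G_{(s,t]}(p)\le\eta$. The constant $C_2$ will not depend on $C_0$. We choose $C_0$ so that $(1+C_2\delta)^{J+1}\le1+\varepsilon$.

Every interval is short at scale $J$. The tasks $(J,\ell,0)$ with $\ell\le\Lambda+\nu_J$ therefore give the accuracy claimed in the proposition.

*3) Scale zero.* A short interval meets at most $2^{x_0}+2$ pieces. Its intersection with a piece, without the last stage of that piece, is rigid at every level of the band. Run Lemma 4.2 on this part at all these levels. Pass each completed output, and each last stage, as one stage to Lemma 3.2(3), with $\tau=\delta2^{-\nu_0}$ and top level $2\eta$.

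By (5), the relative error is at most $C\delta$. The additive error is at most

$$
C\delta(2^{x_0-1.2x_0}+2^{-\nu_0})\eta\le C\delta2^{-\nu_0}\eta .
$$

Thus (7) and (8) hold, with memory $\Xi$.

*4) Construction at scale $j\ge1$.* Write $\nu=\nu_j$. The cuts strictly between $s$ and $t$ divide $(s,t]$ into *windows* $I_1,\dots,I_b$, where $b\le2^{10\nu}+2$. The last window is current and the others are completed.

On each window, run the tasks of scale $j-1$ with indices

$$
\ell'=\ell,\ \ell+\nu_{j-1},\ \dots,\ \ell+12\nu .
$$

Their bands lie in the band of $(j,\ell)$. A window contains at most $2^{x_{j-1}}$ ends of pieces, so it is short for each of these tasks.

When $I_i$ is completed, thin its offered space by Lemma 3.2(2), with relative error $\delta$, top level $2^{2x_j}\eta$ and additive error $2^{-12\nu}\eta$. Then add $n$ flows supported on its last stage. They have zero left value and level-one norm at most $K$, and their right values form an Auerbach basis of $\partial^+\{w:\|w\|_1\le1\}$. Regularity provides these flows. Call the resulting space $U_i$. Its dimension is at most $x_j\Xi$, and $\partial U_i=\mathbb R^{2n}$ by (8).

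The spaces $U_i$ are processed in two ways. First, run Lemma 3.2(4) on them at each dyadic level from $\eta$ to $2^{2x_j}\eta$.

Second, remove one dimension at each cut after the first. For $2\le i<b$, the last piece of $I_i$ satisfies (6) for some $f_i$ and $h_i$, at some level $\eta_i$ of the band. We run Lemma 4.2 on every piece at every level of the band. Hence $h_i$ can be replaced by an offered flow with the same boundary and $\|h_i\|_{\eta_i}\le2\Gamma$. Put

$$
\pi_ic=c-f_i(c)\,\partial^+h_i\in\ker f_i,\qquad
\Psi_i(c)=\frac4\delta\,G\big(f_i(c)h_i\big).
$$

Suppose that flows $z_i$ on the windows match at the first cut, and match after applying $\pi_i$ at the later cuts. Then

$$
\sum_{i=1}^bz_i+\sum_{i=2}^{b-1}\big(f_i(\partial^-z_{i+1})-f_i(\partial^+z_i)\big)h_i \tag{9}
$$

is a flow with the same outer boundary. The $h_i$ have disjoint supports, so by (3) its cost is at most

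$$
(1+\delta)\sum_{i=1}^bG(z_i)+\sum_{i=2}^{b-1}\big(\Psi_i(\partial^+z_i)+\Psi_i(\partial^-z_{i+1})\big). \tag{10}
$$

Accordingly, for $3\le i<b$ we regard $U_i$ as a *reduced stage* of width $n-1$. Its boundary is $(\pi_{i-1}\partial^-z,\ \pi_i\partial^+z)$ and its cost is

$$
G_i'(z)=(1+\delta)G(z)+\Psi_{i-1}(\partial^-z)+\Psi_i(\partial^+z).
$$

The reduced stages are $K^C$-regular at level $2^{4x_j}\eta$. Indeed, given $z\in U_i$, a combination $z'$ of the $n$ added flows has $\partial z'=(0,\partial^+z)$ and $\|z'\|_1\le nK\|z\|_1$. Its left penalty vanishes and its right penalty equals that of $z$.

Apply the proposition for width $n-1$ to the reduced chain, using fresh bits, accuracy $\delta$, parameter $\Lambda'=5x_j$ and costs $G_i'/(2^{4x_j}\eta)$. In the memory, represent $z\in U_i$ by

$$
z-f_i(\partial^+z)h_i+f_{i-1}(\partial^-z)h_{i-1}.
$$

Also keep $U_1$, $U_2$, $h_2$ and the latest $h_i$. Then (9) is offered whenever $z_1\in U_1$, $z_2\in U_2$, the reduced scheme offers $(z_3,\dots,z_{b-1})$, and $z_b$ is offered on the current window.

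*5) Accuracy.* Fix an optimal flow $z$ for $p$, and put $\mu=\max\{G(z),2^{-\nu}\eta\}$. On each window, replace $z$ by the cheapest flow with the same boundary in $U_i$, or in the offered space if the window is current. Let $Y$ be the total cost of these replacements.

The bits used at smaller scales are independent of the present cuts. On each window, apply (7) and (8) with the largest available $\ell'$ for which $2^{-\ell'}$ is at least the cost of $z$ on that window. This gives

$$
\begin{aligned}
E\{Y\mid\text{cuts}\}&\le(1+\delta)(1+C_2\delta)^j\big(G(z)+2b\,2^{-12\nu}\eta\big)\\
&\le(1+C\delta)(1+C_2\delta)^j\mu,
\end{aligned} \tag{11}
$$

and $Y\le2b\,2^{2x_{j-1}}\eta$ always. The least squares schemes give

$$
\tilde G(p)\le C\sqrt b\,(Y+\eta). \tag{12}
$$

The right side is at most $C2^{15\nu+2x_{j-1}}\eta\le2^{2x_j}\eta$, which proves (8).

It remains to bound the penalties. They depend only on the values at the cuts, so they are the same for $z$ and for its replacements. Put $\chi=2^{0.6x_j}$, so that $\eta/\chi^2\le\eta_i\le\eta$. Suppose that $z$ has cost $\gamma$ on the piece ending at cut $i$, and value $c$ at that cut. By (2) and (6),

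$$
G\big(f_i(c)h_i\big)\le4\Gamma^2\max\Big\{\sqrt{\gamma\eta_i},\ \frac{\gamma^2}{\eta_i}\Big\}
\le4\Gamma^2\Big(\sqrt{\gamma\eta}+\frac{\chi^2\gamma^2}{\eta}\Big). \tag{13}
$$

Let $\Psi$ be the total penalty of $z$ in (10). By (13), $(1+\delta)Y+\Psi\le2^{4x_j}\eta$ always, so the guarantee of the reduced scheme applies. Averaging over its fresh bits only, we obtain

$$
E\{\tilde G(p)\mid\text{other bits}\}\le(1+\delta)\big((1+\delta)Y+\Psi\big)+2^{-x_j}\eta . \tag{14}
$$

At most $2^{x_j}\le\chi^2$ pieces lie in $(s,t]$, and the costs of $z$ on them sum to at most $\eta$. Each of these pieces ends at a cut with probability $2^{-x_{j-1}}$. Let $\mathcal B$ be the event that one with $\gamma>\eta/\chi$ ends at a cut. There are at most $\chi$ such pieces, so

$$
\Pr(\mathcal B)\le\chi2^{-x_{j-1}}\le2^{-34\nu}.
$$

Outside $\mathcal B$, every cut piece has $\chi^2\gamma^2/\eta\le\chi\gamma$. Summing (13) and using the Cauchy–Schwarz inequality gives

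$$
E\{\Psi\,1_{\mathcal B^c}\}\le\frac{C\Gamma^2}{\delta}\,\chi2^{-x_{j-1}}\eta\le\delta\mu .
$$

By (11) and (12),

$$
E\{\tilde G(p)1_{\mathcal B}\}\le C2^{5\nu}2^{-34\nu}\eta\le\delta\mu .
$$

Using (14) outside $\mathcal B$ now proves (7) for a suitable $C_2$.

*6) Memory.* Identical tasks are run only once, even if several tasks call them. An active task $(j,\ell,s)$ has either $s=0$, or $s$ equal to the latest cut of some $(j',\ell')$ with $j'>j$ whose band contains $2^{-\ell}$. This follows by descending along the sequence of calls.

For each $j'$ there are at most $C$ such values of $\ell'$, because $x_{j'}\le C\nu_{j'}$. Hence at most $C(J+1)$ starting times are active for each $(j,\ell)$.

At scale $j$ there are at most $Cx_J/\nu_j$ relevant values of $\ell$. Apart from its subtasks, each task uses memory $x_j\Xi$. The same bound holds for the schemes that supply the $h_i$ for one band. The total is at most

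$$
\sum_{j=0}^J C(J+1)\frac{x_J}{\nu_j}\,x_j\Xi\ \le\ C(J+1)^2x_J\Xi .
$$

Since $x_J\le2\Lambda+x_0$, this has the required form. ∎

### 5.2 Near-minimax optimality

**Theorem 5.1.** *For every $n$ and $\varepsilon\in(0,1/2]$, there is a consistent randomized linear filter with the following properties on every model (1) satisfying Assumption 2.2. Its order at each time $k\ge16$ is at most*

$$
\log k\,\big(\varepsilon^{-1}\log\log k\big)^{C},
$$

*and $E\{\rho_k\}\le1+\varepsilon$ for all $k$, where the expectation is over its bits.*

*There is also a consistent deterministic linear filter with $\rho_k\le1+\varepsilon$ and order at most $(\varepsilon^{-1}\log k)^C$ for $k\ge16$. The constants depend only on $n$.*

**Proof.** *1) Regularization.* Run Lemma 3.2(4) at level $1$ from stage $0$. For each $a\in\mathbb R^n$ it offers a flow $\phi_t(a)$ with right value $a$, linear in $a$. Since $r\le1$ implies $G\le1$, and $r\le G+1/4$, homogeneity gives

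$$
N_t(a):=r(\phi_t(a))\le C\sqrt{t+1}\;r_t^*(a). \tag{15}
$$

For $t\ge1$, enlarge stage $t$ to triples $(w,a^-,a^+)$. The new boundary is $(\partial^-w-a^-,\ \partial^+w+a^+)$ and the new cost is

$$
G_t'=G_t(w)+N_{t-1}(a^-)+N_t(a^+)+\frac{\varepsilon}{(t+1)^2}N_t(\partial^+w+a^+).
$$

Using $a^+$ alone shows that this stage is $2(t+1)^2/\varepsilon$-regular at every level.

Represent the triple by $w+\phi_{t-1}(a^-)+\phi_t(a^+)$. A flow $z'$ of the enlarged chain, including stage $0$, then becomes a flow $z$ of the original chain with the same right value. The triangle inequality gives

$$
r(z)\le G'(z')+1/4 . \tag{16}
$$

*2) Phases.* Divide the stages $t\ge1$ into consecutive phases of lengths $2^{2^i}$, $i=1,2,\dots$. In phase $i$, apply Proposition 5.1 with costs $\varepsilon G'/2$,

$$
\Lambda=2^i+2\lceil\log(1/\varepsilon)\rceil,\qquad K=2^{C\Lambda}.
$$

Keep $W_0$ and the final memory of each completed phase. Summing over the phases gives the stated order.

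*3) One direction.* Let $r_k^*(c)=1$, and let $z^*$ be an optimal flow with parameters $V$ and $\beta$. Put $\sigma=\max\{2\sqrt V,\varepsilon\}\le2$. Then

$$
V/\sigma+\sigma/4\le\sqrt V+\varepsilon .
$$

View $z^*$ as an enlarged flow with $a^\pm=0$. By (15),

$$
G'(z^*/\sigma)\le V/\sigma^2+(\beta+C\varepsilon)/\sigma\le2/\varepsilon .
$$

Applying Proposition 5.1 in each phase gives an offered flow $z'$ with right value $c/\sigma$ and

$$
E\{G'(z')\}\le(1+\varepsilon)G'(z^*/\sigma)+C\varepsilon .
$$

By (16), $E\{r_k(c)\}\le\sigma\big(E\{G'(z')\}+1/4\big)\le1+C\varepsilon$.

*4) All directions.* Both $r_k$ and $r_k^*$ are norms, and $r_k\ge r_k^*$. Let $\mathcal N$ be an $\varepsilon$-net of the unit sphere of $r_k^*$. Then

$$
(1-\varepsilon)\sqrt{\rho_k}\le1+\sum_{c\in\mathcal N}\big(r_k(c)-1\big).
$$

Running the construction with accuracy $\varepsilon(\varepsilon/3)^n$ therefore gives $E\{\sqrt{\rho_k}\}\le1+C\varepsilon$.

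Run three independent copies and pool their memories. By Markov's inequality,

$$
\Pr(\sqrt{\rho_k}>1+x)\le\min\{1,(C\varepsilon/x)^3\}.
$$

Integration gives $E\{\rho_k\}\le1+C\varepsilon$, and rescaling $\varepsilon$ proves the first assertion. For the deterministic assertion, use Lemma 3.2(3) in step 2) in place of Proposition 5.1. ∎

The filter also provides consistent pairs in the matrix sense of [1, 2].

**Corollary 5.1.** *The filters of Theorem 5.1 yield $(\hat X_k,P_k)$ with*

$$
E\{(\hat X_k-X_k)(\hat X_k-X_k)^T\}\le P_k
$$

*for every admissible law and every value of the bits. If any estimator has a deterministic bound $P_k'$ that is valid for all admissible laws, then $P_k\le n\rho_kP_k'$.*

**Proof.** By John's theorem [19], there are coordinates in which $\|c\|_2\le r_k(c)$ for all $c$ and $I=\sum_j\lambda_jc_jc_j^T$, with $\lambda_j>0$ and $\|c_j\|_2=r_k(c_j)=1$. Let $\psi_j$ be the estimate of $c_j^TX_k$, and put $\hat X_k=\sum_j\lambda_jc_j\psi_j$.

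The root mean square error in direction $c$ is at most $\sum_j\lambda_j|c^Tc_j|\le\sqrt n\,\|c\|_2$. Thus $P_k=nI$ is valid, and

$$
c^TP_kc\le n\,r_k(c)^2\le n\rho_k\,r_k^*(c)^2\le n\rho_k\,c^TP_k'c . \qquad ∎
$$

### 5.3 Switching networks and quantized communications

Suppose that the sensors communicate over switching digraphs whose union over any $k^0$ consecutive steps is strongly connected. The plant matrices are known to all sensors. Put $D=Nk^0$.

Each sensor forwards the observations of the last $D$ steps that it holds, together with their exact matrices $H$, $R$ and $B$. Each observation $y_{t,j}$ is quantized once, entry by entry, by a uniform quantizer with step $\Delta_{t,j}$.

**Corollary 5.2.** *Under Assumption 2.2, suppose that $m_j\Delta_{t,j}^2I\le4\varepsilon^2B_{t,j}$ for all $t$ and $j$. Then each sensor has a consistent filter whose order is that of Theorem 5.1 plus $D\sum_jm_j$. Its expected ratio is at most $1+C\varepsilon$ relative to the minimax risk, at that sensor, of all distributed algorithms with unlimited messages on the same graphs.*

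**Proof.** Forwarding delivers each observation as early as any protocol can, and always within $D$ steps. The benchmark is therefore given by Lemma 3.1, with $g_{t,j}=0$ for the observations that have not arrived.

Run the filter up to time $k-D$ and store the later observations in full. Steps 3) and 4) above apply to the optimal flows for this observation pattern, whose last $D$ stages are left unchanged. Quantization adds at most $\varepsilon\|g_{t,j}\|_{B_{t,j}}$ per observation to the error, hence at most $\varepsilon r(z)$ in total. ∎

## 6 Necessity of Logarithmic Order

**Theorem 6.1.** *Consider any randomized linear filter of order $m(k)=o(\log k)$ for $n=2$ and one scalar observation per step. There is a model satisfying Assumption 2.2, with all matrix entries in $[-2,2]$, such that*

$$
\sup_k\ \max_{\|c\|_2=1}r_k^*(c)<\infty,
$$

*while every state estimate computed from $\zeta_k$ has unbounded mean square error, averaged over the bits, under one admissible Gaussian law.*

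**Proof.** We construct a random model, independently of the bits of the filter.

*1) The model.* Write $X=(\theta,\xi)^T$, and take $P_0=I$ and $Q_k=0$. Time is divided into phases $i=1,2,\dots$. Phase $i$ uses $L=2^i$ and an integer $J=J_i$ chosen below. It consists of rounds of $J+1$ steps.

The first step of a round has $A=\operatorname{diag}(1,0)$ and $\hat Q=\operatorname{diag}(\alpha_i^2,1)$, except that $A=\operatorname{diag}(2,0)$ in the first round of the phase. The other steps have $A=I$ and $\hat Q=\alpha_i^2I$. Here $\alpha_i>0$ is small.

The first $J$ observations of a round are

$$
y_l=L^{-l}\xi+b_l+v_l,\qquad B_l=L^{-4l},\quad R_l=1,\quad l=1,\dots,J .
$$

Then an index $j\in\{1,\dots,J\}$ is drawn with probability $L^{4j}/Z$, where $Z=\sum_{l=1}^JL^{4l}$. The last observation of the round is

$$
y_*=L^{-j}\theta-\xi+b_*,\qquad B_*=\alpha_i^2,\quad R_*=0 .
$$

The phase ends as soon as the sum $S$ of $L^{-4j}$ over its rounds reaches $1$. It has at most $L^{4J}$ rounds, and $1\le S\le2$ at its end.

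For fixed earlier phases, the logarithm of the latest possible ending time is $O(J\log L)$. Let $m$ be the largest order up to that time. Since $m(k)=o(\log k)$, we can choose $J$ so that

$$
8m/J\le8^{-i}. \tag{17}
$$

*2) The minimax risk is bounded.* Ignore the terms of size $\alpha_i$ for the moment. In one round, $L^jy_*+L^{2j}y_j$ estimates $\theta$ with a bias of root mean square at most $1$ and a white noise of variance at most $L^{4j}$. Average these estimates with weights $L^{-4j}/S$. The bias bound remains $1$, and the variance is at most $1/S\le1$.

A phase has finitely many possible histories. We may thus take $\alpha_i$ so small that the ignored terms add at most $1$ to this error, and at most $1$ to the drift of each coordinate during the phase.

The minimax error of $\theta$ is then at most $3$ at the end of each phase and at most $7$ at all times. That of $\xi$ is at most $2$.

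*3) A Gaussian law.* Let $\theta_0$ and all $v_l$ be independent standard normal variables, and let $\xi_0=0$. In phase $i$, let $\theta=L\theta_0$. In a round with index $j$, put

$$
\xi=L^{-j}\theta,\qquad b_l=-L^{-l}\xi\quad(l<j).
$$

All other biases and drifts are zero. This law is admissible, because $E\{\xi^2\}=L^{2-2j}\le1$ and $E\{b_l^2\}=L^{2-2j-2l}\le L^{-4l}$ for $l<j$.

Under this law $y_*=0$, and

$$
(y_1,\dots,y_J)^T=L^{1-2j}\theta_0\,a_j+v,\qquad a_j=\sum_{l\ge j}L^{j-l}e_l,
$$

where $e_l$ are the coordinate vectors. The matrix with columns $a_j$ has operator norm at most $\sum_{s\ge0}L^{-s}\le2$.

*4) Information retained by the filter.* Just before $j$ is drawn, the filter state depends on the current vector $(y_1,\dots,y_J)^T$ only through an orthogonal projection $\Pi$ of rank at most $m$. The same holds for every later state. Moreover, $\Pi$ is determined before $j$.

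Given the model and the bits, the Fisher information about $\theta_0$ in the projected vector is $L^{2-4j}\|\Pi a_j\|_2^2$. Its mean over $j$ is

$$
\frac{L^2}{Z}\sum_j\|\Pi a_j\|_2^2\le\frac{4mL^2}{Z}.
$$

The mean increment of $S$ in the same round is $J/Z$. Summing up to the bounded stopping time and using (17), the expected information from phase $i$ is at most

$$
\frac{4mL^2}{J}\,E\{S\}\le2^{-i}.
$$

The total information $\mathcal I$ from all rounds of all phases therefore has mean at most $1$. Fix a model for which its mean over the bits is at most $1$.

Given the bits and all projected vectors, $\theta_0$ has conditional variance $1/(1+\mathcal I)$. By Jensen's inequality, every estimate of $\theta$ computed from the filter state at the end of phase $i$ has mean square error at least $4^i/2$. ∎

**Remark 6.1.** The filter has to compress $J$ observations before learning which trade-off between bias and variance will be useful. The theorem applies to the single-sensor forms of both algorithms in [1], with any model-based choice of inflation parameters and triggering threshold. It does not conflict with the stability results there, which assume uniform observability and a positive lower bound on the process noise covariance.

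## 7 Conclusion

For linear time-varying systems with white noise and arbitrarily correlated biases of bounded second moment, under positive definite combined bounds, the order needed by near-minimax randomized linear filters is $(\log k)^{1+o(1)}$. Below logarithmic order, even mean square boundedness can be lost. Slightly above it, the minimax risk can be approached within any fixed factor in expectation, with error bounds that are always valid.

Three questions remain open. The first is whether the power of $\log\log k$ can be removed. The second is the exact order for deterministic filters, which is placed here only between $\log k$ and $(\log k)^C$. The third is how to compute the gains efficiently, since the present construction has large constants and uses the whole past model.

## Appendix A. Proof of Lemma 3.1

For $w=(q,g_1,\dots,g_N)\in W_t$,

$$
(\partial^+w)^TX_t-(\partial^-w)^TX_{t-1}-\sum_ig_i^Ty_{t,i}
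=q^T(u_t+\omega_t)-\sum_ig_i^T(b_{t,i}+v_{t,i}).
$$

Sum this identity along the flow. The white terms have variance at most $V(z)$. The other terms, including the one in $X_0$, have root mean square at most $\beta(z)$. The error is therefore at most $r(z)$.

For equality, make the white terms at time $t$ positive multiples of one standard normal variable, independently over $t$, with each term at its bound. Make the other terms positive multiples of the normalized sum of the white terms, also at their bounds. If $V=0$, use any standard normal variable instead.

Every linear estimator corresponds to a flow, by solving the matching conditions backwards from $c$. The admissible second-moment matrices $\Sigma$ of the initial state and all disturbances up to time $k$ form a compact convex set. Each is realized by a centered Gaussian admissible law.

The risk of a linear estimator is continuous, convex in its coefficients and linear in $\Sigma$. By Sion's theorem [18], the infimum over coefficients and the maximum over $\Sigma$ can be interchanged. Under the Gaussian law of a maximizing $\Sigma$, the conditional mean is linear. Hence nonlinear estimators cannot do better. ∎

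## Appendix B. Proof of Lemma 3.2

*1)* The approximating vectors have norm at most $2$. Apply the hypothesis repeatedly to the rescaled residual. The resulting geometric series gives every $p\in\partial U$ an exact preimage in $U'$ of norm at most $4\|p\|_\eta$. Correct the first residual in this way and use (4).

*2)* At each dyadic level $\eta'$ from $\eta$ down to the first one below $\tau\eta$, take an $(\varepsilon/C)$-net of $\{G_U\le\eta'\}$. Keep an optimal vector for each net point. By (4) and part 1), their span has error at most $\varepsilon\eta'/2$ on that body. For a given $p$, use the smallest such level that is at least $G_U(p)$.

*3)* Keep one subspace for each block in the binary decomposition of the current time. When a block is formed, take the matching concatenations from its two halves, or the stage space if it has length one. Thin this space at top level $4\eta$, with relative error $\varepsilon/(C\log(2b))$ and additive error $\tau\eta/(Cb)$.

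Each stage takes part in at most $\log(2b)$ thinnings, and there are at most $2b$ thinnings in all. At most $\log(2b)$ subspaces are kept at any time. The stated bounds follow.

*4)* In each stage, lift an Auerbach basis of $\partial\{G\le\eta\}$ to vectors of norm one, and restrict to their span. Let $\alpha_r$ be the coordinate vector in stage $r$.

The flows minimizing $\sum_r\|\alpha_r\|_2^2$ for a given boundary depend linearly on that boundary. They form a space of dimension at most $2n$. Their restrictions to shorter initial intervals are again minimizers, so these spaces define a scheme.

A flow of cost at most $\eta$ satisfies $\sum_r\|w_r\|_\eta^2\le1$ by (2). The minimizer with the same boundary thus has $\sum_r\|\alpha_r\|_2^2\le2n$ and $\sum_r\|\tilde w_r\|_\eta^2\le4n^2$. By (2), its cost is at most $(2n\sqrt b+4n^2)\eta$. ∎

## Appendix C. Proof of Lemma 4.1

Let $M(\kappa,\varepsilon)$ denote a sufficient memory. We prove

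$$
M(\kappa,\varepsilon)\le(\kappa/\varepsilon)^C, \tag{18}
$$

$$
M(\kappa,C\varepsilon)\le(\varepsilon^{-1}\log\log\kappa)^C\,
M\big(C(\varepsilon^{-1}\log\kappa)^2,\varepsilon\big). \tag{19}
$$

Two applications of (19), followed by (18), give the lemma. Below, $G(p)$ is the least cost of a bundle with boundary $p$.

*Proof of (18).* Let $|\cdot|$ be the norm of $\mathcal D_1$. Put $\bar G=12\kappa/\varepsilon^2$ and $\delta=\varepsilon/(4\bar G\kappa)$. Take a $\delta$-net of $\mathcal C_1$. Take also a $\delta$-net, containing $0$, of the ball of radius $1/\varepsilon$ in the dual norm of $|\cdot|$.

For each pair $(c',x')$ of net points, maintain the bundle $z(c',x')$ whose component in stage $r$ minimizes

$$
G_r(w)-x'^Td(w)\quad\text{subject to}\quad c(w)=c',\quad G_r(w)\le\bar G .
$$

Drop $c'$ permanently if these constraints become infeasible. The span of these bundles has dimension at most $(\kappa/\varepsilon)^C$.

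Let $G(p)\le1$. Since $\mathcal C_1\subset\kappa\mathcal C_t$, there is $p'=(c',d')$, with $c'$ in the net, such that $\|p-p'\|_1\le\delta\kappa$. Then $\gamma:=G(p')\le G(p)+\varepsilon\le2$, so $c'$ has not been dropped.

Let $\mathcal Z$ be the compact convex set of offered bundles with value $c'$ and cost at most $\bar G$. Subtracting an optimal bundle for $p'$ shows that $|d(z)-d'|\le2\bar G\kappa$ on $\mathcal Z$.

Fix a net point $x'$ and put $z=z(c',x')$. Stagewise minimality gives

$$
x'^T(d(z)-d')\ge G(z)-\gamma .
$$

If $G(z)\le\bar G$, then $z\in\mathcal Z$ and

$$
G(z)-(1+\varepsilon)x'^T(d(z)-d')\le(1+\varepsilon)\gamma . \tag{20}
$$

Otherwise, let $z_0=z(c',0)$. It satisfies $G(z_0)\le\gamma$ and $|d(z_0)-d'|\le4\kappa$. Choose $\lambda\in(0,1)$ with $\lambda G(z)+(1-\lambda)G(z_0)=\bar G$. Then $\bar z=\lambda z+(1-\lambda)z_0$ lies in $\mathcal Z$, and

$$
x'^T(d(\bar z)-d')\ge\bar G-2-4\kappa/\varepsilon .
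$$

By the choice of $\bar G$, (20) holds for $\bar z$.

Any $x$ of dual norm at most $1/\varepsilon$ is within $2\delta$ of some $(1+\varepsilon)x'$. Hence

$$
\min_{z\in\mathcal Z}\big\{G(z)-x^T(d(z)-d')\big\}\le\gamma+3\varepsilon .
$$

The minimax theorem gives one $z\in\mathcal Z$ with $G(z)+|d(z)-d'|/\varepsilon\le\gamma+3\varepsilon$. Since $\mathcal D_1\subset\mathcal D_t$, its boundary is within $C\varepsilon$ of $p$. Lemma 3.2(1) and a rescaling of $\varepsilon$ prove (18).

*Proof of (19).* Put $t_1=1$. Let $t_{e+1}$ be the first $t>t_e$ at which $\mathcal C_{t_e}\not\subset2\mathcal C_t$ or $\mathcal D_t\not\subset2\mathcal D_{t_e}$.

If bodies satisfy $\mathcal A\subset\mathcal A'\not\subset2\mathcal A$, then $\mathcal A'\setminus\mathcal A$ contains a translate of $\mathcal A/3$. Their volumes then differ by a factor of at least $1+3^{-n}$. There are therefore at most $T=C\log\kappa$ times $t_e$. Put $\tau=\varepsilon/T$.

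After stage $t_e$, insert a virtual stage with variables $(c,d)$ and cost

$$
\tau\|c\|_{\mathcal C_{t_e}}+\tau^{-1}\|d\|_{\mathcal D_{t_e}} .
$$

Group it with the real stages strictly between $t_e$ and $t_{e+1}$.

At a level $\eta\in[\tau,2]$, the two bodies of this group start as $(\eta/\tau)\mathcal C_{t_e}$ and $\eta\tau\mathcal D_{t_e}$. The first always contains $(\eta/4)\mathcal C_{t_e}$, and the second stays inside $6\mathcal D_{t_e}$. The group is thus $6/\tau^2$-conditioned at each such level.

Run an $(\varepsilon,\eta)$-accurate scheme on the group at all dyadic levels in $[\tau,2]$. Merge the completed groups and the stages $t_e$ by Lemma 3.2(3). There are at most $2T$ of these. By (5), the augmented problem is solved with error $C\varepsilon$ for costs up to $2$, within the memory in (19).

It remains to realize the virtual stages. By induction on $e$, the scheme has error at most $1$ on the real problem at time $t_e$. An Auerbach basis of $\mathcal D_{t_e}$ then gives offered real bundles $\varphi_e(d)$, linear in $d$, with boundary $(0,d)$ and norm at most $2n\|d\|_{\mathcal D_{t_e}}$.

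Represent the virtual vector $(c,d)$ by $\varphi_e(d)$. An augmented bundle of cost at most $3$ becomes a real bundle with the same boundary. The added part has norm at most $C\tau$, so the cost increases by at most $C\tau$.

Conversely, a real bundle of cost at most $1$ has $c\in\mathcal C_{t_e}$ for every elapsed $t_e$. Inserting the virtual vectors $(c,0)$ costs at most $T\tau=\varepsilon$. The real problem is therefore solved with error $C\varepsilon$, where $C$ does not depend on $e$. ∎

## Appendix D. Proof of Lemma 4.2

Normalize $\eta=1$ and $s=0$, and write $\|\cdot\|$ for $\|\cdot\|_1$.

*1) Coordinates.* We choose the coordinates of the boundary spaces successively. When stage $r$ arrives, the coordinates of its left boundary are already fixed. Hence $c(w)=\partial^-w$ and the body $\mathcal C_r$ of Section 4.1 are defined.

Maintain an Auerbach basis $c^1,\dots,c^n$ of $\mathcal C_{r_0}$. Renew it, setting $r_0=r$, at $r=1$ and whenever $\mathcal C_{r_0}\not\subset2\mathcal C_r$.

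Choose $e_r(c^i)\in W_r$ with left value $c^i$ and at most twice the least possible cost, and extend $e_r$ linearly. Since $\partial$ is onto, a small perturbation of the minimizers makes $\partial^+e_r$ invertible. Choose the right coordinates so that $\partial e_r(c)=(c,c)$.

Let $T=C\log K$ and $\Theta=8n^2T$. If at most $T$ bases have been used up to time $t$, then

$$
\big\|(e_r(a_r))_{r\le t}\big\|\le\Theta\max_r\|a_r\|_{\mathcal C_t}. \tag{21}
$$

Indeed, $a_r\in\mathcal C_t$ implies $G_r(e_r(a_r))\le n\sum_iG_r(e_r(c^i))$. During the lifetime of a basis we have $c^i\in2\mathcal C_r$. The sum of $G_r(e_r(c^i))$ over that lifetime is therefore at most $8$.

*2) Consequences of rigidity.* Write $z(r)$ for the boundary value of a flow at time $r$. Let $\mathcal P_t$ be the set of right values of flows on $(0,t]$ with norm at most $1$. Let $\mathcal S_t$ be the same set under the condition $z(0)=0$. Since $(0,t]$ is not loose, separation by a linear functional gives

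$$
\mathcal S_t\subset\mathcal P_t/\Gamma .
$$

We may assume $\Gamma\ge64\Theta^2/\varepsilon$. We prove the following by induction on $t$.

- (a) $\mathcal P_t\subset8\mathcal C_t$.
- (b) $\mathcal S_q\subset(16/\Gamma)\mathcal C_t$ for $q\le t$.
- (c) A flow on $(0,t]$ with $\|z\|\le1$ has $\|z(0)\|_{\mathcal C_t}\le2$ and $\|z(q)-z(0)\|_{\mathcal C_t}\le48\Theta/\Gamma$ for $q\le t$.
- (d) $\mathcal C_1\subset\Theta K\mathcal S_1\subset K\mathcal C_t$.

By (d) at time $t-1$ and the volume argument of Appendix C, at most $T$ bases are used up to time $t$. So (21) is available.

For (a), let $\|z\|\le1$. Statement (c) at time $t-1$ gives $\|z(t-1)\|_{\mathcal C_{t-1}}\le3$. Appending the last component $w_t$ to a corresponding bundle gives $\|z(t-1)\|_{\mathcal C_t}\le4$. This bound is immediate when $t=1$.

The vector $w_t-e_t(z(t-1))$ has zero left value and norm at most $5\Theta$. Hence

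$$
\mathcal P_t\subset4\mathcal C_t+5\Theta\mathcal S_t\subset4\mathcal C_t+\tfrac12\mathcal P_t ,
$$

which proves (a).

For (b), take a flow that realizes $a\in\mathcal S_q$ and extend it by $e_r(a)$ up to time $t$. By (21), rigidity and (a),

$$
\|a\|_{\mathcal C_t}\le\frac8\Gamma\big(1+\Theta\|a\|_{\mathcal C_t}\big),
$$

which proves (b).

For (c), put $\alpha=\|z(0)\|_{\mathcal C_t}$. Subtracting the flow $(e_r(z(0)))_r$ and using (b) gives

$$
\|z(q)-z(0)\|_{\mathcal C_t}\le16(1+\Theta\alpha)/\Gamma .
$$

The vector

$$
\mathcal Tz=\big(w_r-e_r(z(r-1)-z(0))\big)_{r\le t}
$$

is a bundle with value $z(0)$. By (21), $\alpha\le1+16\Theta(1+\Theta\alpha)/\Gamma$. Hence $\alpha\le2$, and (c) follows.

For (d), apply regularity to $e_1(c)$ with $c\in\mathcal C_1$, and then use (b).

*3) Reduction to bundles.* By (c) and (21), $\|\mathcal Tz-z\|\le\varepsilon\|z\|$. The map $\mathcal T$ is a bijection from flows to bundles. It sends the boundary $(z(0),z(t))$ to $(z(0),z(t)-z(0))$. Its inverse is the restriction of the causal linear map

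$$
(w_r)_r\longmapsto\Big(w_r+e_r\Big(\sum_{q<r}d(w_q)\Big)\Big)_r .
$$

This map turns any scheme for bundles into a scheme for flows with the same memory.

Finally, $\mathcal D_1=\mathcal S_1$ and

$$
\mathcal D_t\subset2\mathcal S_t\subset\mathcal C_t\subset\mathcal C_1\subset\Theta K\mathcal D_1 .
$$

Together with (d), this shows that the sequence is $\Theta K$-conditioned. Lemma 4.1 and (4) give a $(C\varepsilon,1)$-accurate scheme for flows. Rescaling $\varepsilon$ completes the proof. ∎
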